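# A Sharp Square-Root Law for Test Error via the Smallest Eigenvalue of the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest eigenvalue $\mu_{\min}$ of the Neural Tangent Kernel (NTK) matrix can be measured before training. Sunada, Yamasaki and Maki bounded the test error of wide networks by a multiple of $\mu_{\min}^{-2}$, and observed a dependence close to $\mu_{\min}^{-1/2}$ in experiments. We prove a bound with the exponent $-1/2$ and determine its optimal constant. If the diagonal of the kernel is at most $\kappa$, then, up to an explicit remainder, interpolation costs a factor of at most $\frac12(1+\sqrt{\kappa/\mu_{\min}})$ over a regularized population optimum. The target may lie outside the kernel's function space. The features need only satisfy a concentration condition, which we verify for ReLU kernels on high-dimensional inputs. The bound extends to finite-width networks in lazy training. A two-layer NTK attains the constant. Without concentration, the optimal exponent is $-1$, up to a logarithm.

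## 1 Introduction

A training-free rule for choosing network width needs a statistic that is available at initialization and controls the error after training. Sunada et al. (2026) proposed $\mu_{\min}$ for this role. Their main theorem (Theorem 3.8) bounds the test error of a lazily trained network by
$$\frac{C_4}{\mu_{\min}^{2}}+C_5\frac{\Delta}{\mu_{\min}^{2}},$$
where $\Delta$ measures kernel drift and $C_4$ grows linearly with the sample size when labels are noisy. Their experiment shows a much milder trend, roughly $\mu_{\min}^{-1/2}$.

Existing theory leaves this gap open. Bounds based on the norm of the interpolant give $\mu_{\min}^{-1}$ for squared error. Precise risk formulas are available, but they involve the whole spectrum.

We determine how large the error can be when only $\mu_{\min}/\kappa$ is known. The answer is governed by
$$\Gamma(\mu):=\frac12\Big(1+\sqrt{\kappa/\mu}\Big).\tag{1}$$
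We make four contributions.

1. **Infinite-width bound:** For concentrated features, the test loss of kernel ridgeless regression is at most $\Gamma(\mu_{\min})$ times a regularized population optimum, up to an explicit remainder.
2. **Finite-width bound:** The same holds for lazily trained networks, with a correction for drift. With an absolute constant, the rate $\mu_{\min}^{-1/2}$ holds at every training time.
3. **Optimal constant:** For every value of $\mu_{\min}/\kappa$ in $(0,1)$, a two-layer NTK asymptotically attains $\Gamma$.
4. **Role of concentration:** Without it, the exponent $-2$ still improves to $-1$, up to a logarithm, and no further.

## 2 Relation to Prior Works

**Bounds through the smallest eigenvalue.** The closest work is Sunada et al. (2026). Their argument treats the risk formula of Canatar et al. (2021) as exact and assumes that its factor $(1-\gamma)^{-1}$ is bounded. We need neither hypothesis. Kuzborskij et al. (2021) relate the risk of linear least squares to the smallest positive sample eigenvalue. Arora et al. (2019) bound Lipschitz losses by $\sqrt{2\boldsymbol y^\top G^{-1}\boldsymbol y/n}$, where $G$ is the NTK matrix. On the scale of squared error this is of order $\mu_{\min}^{-1}$, as is the bound suggested by optimistic rates (Srebro et al., 2010).

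**Generalization of kernel ridge(less) regression.** Precise risk formulas have been proved under various conditions on the whitened features or eigenfunctions (Hastie et al., 2022; Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). Cheng (2026) extends them to spectral filters, including gradient flow, by Cauchy's formula. For isotropic features, a square-root divergence at the interpolation peak can be read from the Marchenko–Pastur law. Our result shows that no spectrum does worse. Under a Gaussian design ansatz, Zhou et al. (2024) identify $(1-\gamma)^{-1}$ as the worst-case cost of overfitting and bound it through effective ranks of the population spectrum. We adopt their view of comparing interpolation with a regularized benchmark for arbitrary targets.

**NTK and random matrix techniques.** The comparison of a wide network with its linearization is standard (Jacot et al., 2018; Du et al., 2019; Lee et al., 2019), and we use Duhamel's principle for it as Sunada et al. do. Lower bounds on $\mu_{\min}$ appear in Nguyen et al. (2021) and Montanari & Zhong (2022). The derivation of a fixed-point equation from concentration of quadratic forms follows Bai & Zhou (2008); see Louart et al. (2018) for neural features. The description of spectral edges as extreme values of that equation is due to Silverstein & Choi (1995).

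**Summary of differences from related works**

- The exponent for squared error is $-1/2$, compared with $-2$ in Sunada et al. and $-1$ from norm-based arguments.
- The leading constant is optimal, and the leading factor depends only on $\mu_{\min}/\kappa$.
- Our hypothesis can be checked without diagonalizing the kernel.

## 3 Theoretical Analysis

### 3.1 Problem Setup

**Data.** The pairs $(x_i,y_i)_{i\le n}$ are independent copies of $(x,y)$, with $\mathbb E[y^2\mid x]\le Y^2$. The test loss is $L(f)=\mathbb E_{x,y}(y-f(x))^2$. If $y=f^*(x)+\text{noise}$, with centered independent noise of variance $\sigma^2$, then $L(f)=\|f-f^*\|_{L^2}^2+\sigma^2$. Thus bounds on $L$ also bound the generalization error $E_g$ of Sunada et al.

**Kernel regression.** Let $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where $\varphi$ is a measurable map into a separable Hilbert space $\mathcal H$ and $K(x,x)\le\kappa$. Put $\Sigma=\mathbb E[\varphi(x)\otimes\varphi(x)]$ and $k(x)=(K(x,x_i))_{i\le n}$. Let $G_n=(K(x_i,x_j))_{i,j\le n}$ have smallest eigenvalue $\mu_{\min}$. We fix a floor $\mu\in(0,\kappa]$ and work on the observable event
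$$\mathcal E=\{\mu_{\min}\ge\mu\}.$$
We write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$. Kernel gradient flow at time $T\in(0,\infty]$ returns
$$\hat f_T(x)=k(x)^\top G_n^{-1}(I-e^{-TG_n})\boldsymbol y,$$
so $\hat f_\infty$ is the ridgeless interpolant. Our benchmark is
$$L_\star=\min_{\theta\in\mathcal H}\Big\{L(\langle\theta,\varphi\rangle)+\frac{\kappa}{n}\|\theta\|^2\Big\}\le Y^2 .$$

**Finite-width neural network.** A network $f_m(x;\theta)$ of width $m$ follows gradient flow on $\frac12\sum_i(y_i-f_m(x_i;\theta))^2$. Other scalings of the loss only rescale time. As usual, we assume that the flow exists and that the chain rule holds along it. We condition on an initialization $\theta_0$ independent of the data, and take $f_m(\cdot;\theta_0)=0$. For a nonzero initial output, apply the results to the labels $y-f_m(x;\theta_0)$.

For networks, $\varphi(x)=\nabla_\theta f_m(x;\theta_0)$, so all quantities above refer to the empirical NTK at initialization. We write $f_m(\cdot,t)$, $G_n^{(t)}$ and $k^{(t)}$ for the network, NTK matrix and NTK vector at time $t$.

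Throughout, $c$ and $C$ are positive absolute constants, and $C$ may change from line to line.

### 3.2 Main Results

**Infinite-width case.** The first results apply to any kernel, including the infinite-width NTK.

**Assumption 3.1** (Concentration of quadratic forms). There is $\varepsilon\ge n^{-1/3}$ such that every bounded operator $B$ on $\mathcal H$ satisfies
$$\mathbb P\big(|\langle\varphi(x),B\varphi(x)\rangle-\operatorname{tr}(B\Sigma)|>\varepsilon\kappa\|B\|\big)\le n^{-3}.$$

Appendix B derives this from isoperimetry of the inputs and continuity of the kernel. For a ReLU NTK of fixed depth and uniform inputs on the unit sphere of $\mathbb R^d$, it holds with $\varepsilon=O((\log n/d)^{1/4}+n^{-1/3})$. For the first-layer empirical NTK of a two-layer ReLU network, one adds $O((d/m)^{1/4})$.

**Theorem 3.2** (Square-root law). *Let Assumption 3.1 hold, and suppose that $\xi:=(\varepsilon\kappa^2/\mu^2)^{1/3}\le c$. Then*
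$$\mathbb E\Big[\frac{L(\hat f_\infty)}{\Gamma(\mu_{\min})};\mathcal E\Big]\le L_\star+C\xi Y^2. \tag{2}$$
*Moreover, for every $T\in(0,\infty]$,*
$$\mathbb E\Big[\frac{L(\hat f_T)}{\Gamma(\mu_{\min})};\mathcal E\Big]\le CY^2. \tag{3}$$

The factor $\Gamma$ is evaluated at the observed eigenvalue. On the right-hand sides, the floor $\mu$ enters only through the remainder. For comparison, we record what holds for arbitrary inputs.

**Proposition 3.3** (Arbitrary inputs). *Without Assumption 3.1, for every $T\in(0,\infty]$,*
$$\mathbb E[L(\hat f_T);\mathcal E]\le CY^2\,\frac\kappa\mu\,\min\Big\{\frac\kappa\mu,\ \log(2n)\Big\}.$$

**Finite-width case.** To pass to a trained network, we use the following form of lazy training.

**Assumption 3.4** (Kernel drift). There is $\Delta\le\mu/2$ such that, on $\mathcal E$ and for all $t\le T$,
$$\|G_n^{(t)}-G_n\|\le\Delta,\qquad \mathbb E_x\|k^{(t)}(x)-k(x)\|^2\le\Delta^2 .$$

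The first condition is the drift condition of Sunada et al., at a width large enough that $\Delta\le\mu/2$. They also use a bound on the drift of $k$ (their Equation 33). We state it separately because it does not follow from a bound on the training matrix. If the assumption holds only on part of $\mathcal E$, the next theorem holds with expectations restricted to that part.

**Theorem 3.5** (Finite-width square-root law). *Let $0<T<\infty$, let Assumptions 3.1 and 3.4 hold with $\xi\le c$, and put $\rho=4Y\Delta\sqrt{n\kappa/\mu^3}$. Then*
$$\mathbb E[L(f_m(\cdot,T));\mathcal E]\le CY^2\sqrt{\kappa/\mu}+2\rho^2, \tag{4}$$
*and*
$$\mathbb E\Big[\frac{L(f_m(\cdot,T))}{\Gamma(\mu_{\min})};\mathcal E\Big]^{1/2}\le\big(L_\star+C\xi Y^2\big)^{1/2}+\rho+Y\sqrt{n\kappa/\mu}\;e^{-\mu T}. \tag{5}$$
*Under Assumption 3.4 alone, (4) holds with $\sqrt{\kappa/\mu}$ replaced by $(\kappa/\mu)\min\{\kappa/\mu,\log(2n)\}$.*

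The leading term of (4) has exponent $-1/2$ and no factor of $n$. The correction is quadratic in the drift. Since $\rho^2\le 8n\kappa Y^2\Delta/\mu^2$, it is also at most of the earlier order $\Delta/\mu^2$ for fixed $n$. The empirical NTK need not be close to its infinite-width limit.

**Note on theoretical novelty.** To our knowledge, the factor (1), the spectral inequality (6) behind it, and its optimality are new. The leave-one-out identities, the logarithmic bound in Proposition 3.3 and the linearization step use standard techniques.

### 3.3 Sketch of Proof

Full proofs are in Appendix A. They rest on three tools.

**Tool 1: An inequality between slope and spectral edge.** Let $\tau_j$ be the eigenvalues of $\Sigma$, and for a sample size $M$ define
$$\Lambda_M(t)=t-\sum_j\frac{t\tau_j}{t+M\tau_j}.$$
The positive zero of $\Lambda_M$ is the effective ridge of Canatar et al., and the slope there is their $1-\gamma$. Put $\mu_*=-\min_{t\ge0}\Lambda_M(t)$. The reciprocal of $\operatorname{tr}\Sigma-t+\Lambda_M(t)$ is concave, and we deduce that
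$$\gamma\le\frac{\sqrt\kappa-\sqrt{\mu_*}}{\sqrt\kappa+\sqrt{\mu_*}},\qquad\text{equivalently}\qquad\frac1{1-\gamma}\le\Gamma(\mu_*).\tag{6}$$

**Tool 2: An approximate fixed point.** Concentration links the sample resolvent to $\Lambda_M$. At a negative ridge, this shows that $\mu_{\min}$ cannot be much larger than $\mu_*$. At a positive ridge, it controls the leave-one-out errors.

**Tool 3: Continuation in the ridge.** On $\mathcal E$, the prediction error is holomorphic in the ridge near zero. This carries bounds from positive ridges to the interpolant and to gradient flow.

**Theorems 3.2 and 3.5.** Tools 1 and 2 bound the loss at a small positive ridge by about $\Gamma(\mu_*)L_\star$. Tool 3 removes the ridge, and the comparison of $\mu_{\min}$ with $\mu_*$ gives (2). Duhamel's principle then transfers the bounds to the network.

### 3.4 Verification of Sharpness

**Theorem 3.6** (Optimality). *Fix $\mu_0\in(0,1)$ and take $\mu=\mu_0/2$. Let the labels be $\mathcal N(0,\sigma^2)$ and independent of the inputs, so that $L_\star=Y^2=\sigma^2$.*

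*(a) There is a two-layer NTK with $\kappa=1$ which, on spheres of dimension $\lceil(1-\mu_0)n\rceil-1$, satisfies Assumption 3.1 with $\varepsilon\to0$ as $n\to\infty$. Moreover, $\mu_{\min}\to\mu_0$ in probability and*
$$\mathbb E\big[L(\hat f_\infty)/\Gamma(\mu_{\min});\mathcal E\big]\to L_\star .$$

*(b) There are kernels and input distributions with $\kappa\le2$ such that $\mathbb P(\mu_{\min}=\mu_0)\to1$ and*
$$\liminf_{n\to\infty}\mathbb E[L(\hat f_\infty);\mathcal E]\ge\frac{\sigma^2}{16e\,\mu_0}.$$

Part (a) shows that (2) is asymptotically an equality at every level of the smallest eigenvalue. Part (b) shows that Assumption 3.1 cannot simply be dropped.

## 4 Implications for the Cardinal Width

Sunada et al. estimate the *cardinal width*, at which test loss stops improving, from the saturation of $\mu_{\min}$. Our bounds refine the interpretation of that rule.

**Note 1: The quantity to monitor.** The relevant statistic is $\mu_{\min}/\kappa$. Like the interpolant, it is unchanged when the kernel is rescaled. If this ratio has reached a fraction $1-\delta$ of its limiting value, then $\Gamma$ is within a factor $(1-\delta)^{-1/2}$ of its limit. The earlier bound gives $(1-\delta)^{-2}$.

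**Note 2: What saturation certifies.** Saturation of the ratio stabilizes the worst-case cost of interpolation. The benchmark $L_\star$ depends on the labels and may still vary with the width.

## 5 Conclusion and Limitations

For concentrated features, the smallest NTK eigenvalue controls test loss through the optimal factor $\frac12(1+\sqrt{\kappa/\mu_{\min}})$. Its exponent is the one observed by Sunada et al., and the bound extends to finite-width networks.

The remainder is small only when $\varepsilon\ll(\mu/\kappa)^2$. This is a high-dimensional condition, and we do not claim that it holds numerically in their experiment. For arbitrary inputs, a logarithm separates our upper and lower bounds. The network results concern squared loss and lazy gradient flow.

# Appendix

Appendix A proves the results of Section 3. Appendix B verifies the assumptions for concrete networks.

## A Formal Proofs

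In A.1–A.3 we rescale features, labels and time so that $\kappa=Y=1$. We put $N=n+1$, take $(x_N,y_N)$ to be an independent test pair, and write $\varphi_i=\varphi(x_i)$. We repeatedly use that $y_i^2$ has conditional mean at most $1$ given all inputs.

### A.1 Details of Main Tools

**Tool 1.** Write $\Lambda=\Lambda_N$, with $\Lambda(0)=0$. This function is continuous and convex on $[0,\infty)$, and $t-1\le\Lambda(t)\le t$. Let $\mu_*=-\min\Lambda\in[0,1)$.

If $\mu_*>0$, then $\Lambda$ has a unique positive zero $t_0$. For each $\lambda>0$ there is then a unique $s(\lambda)>t_0$ with $\Lambda(s(\lambda))=\lambda$, and $\lambda\le s(\lambda)\le1+\lambda$. Put $\Gamma_*=\Gamma(\mu_*)\ge1$.

**Lemma A.1.** *If $\mu_*>0$, then $\Lambda'(t_0)\ge1/\Gamma_*$. Moreover, $s=s(\lambda)$ and $s'=s(\lambda/2)$ satisfy*
$$0\le s-s'\le\frac\lambda2\Gamma_*,\qquad \frac s{s'}\le\min\Big\{2,\ 1+\frac{\lambda}{2\mu_*}\Big\}.\tag{7}$$

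*Proof.* Define
$$w(t)=\operatorname{tr}\Sigma-t+\Lambda(t)=\sum_j\frac{N\tau_j^2}{t+N\tau_j}.$$
This function is positive and strictly decreasing. Cauchy–Schwarz gives $ww''\ge2(w')^2$, so $1/w$ is concave on $(0,\infty)$.

Let $t_1\in(0,t_0)$ minimize $\Lambda$. Put $\ell=t_0-t_1$, $w_0=w(t_0)$ and $\gamma=-w'(t_0)=1-\Lambda'(t_0)$. Then
$$w(t_1)=w_0+\ell-\mu_*>w_0,\qquad w_0=\operatorname{tr}\Sigma-t_0\le1-\ell.$$
Concavity gives $1/w(t_1)\le1/w_0-\gamma\ell/w_0^2$. Rearranging,
$$\gamma\le\frac{\ell-\mu_*}{\ell}\cdot\frac{w_0}{w_0+\ell-\mu_*}\le\frac{(\ell-\mu_*)(1-\ell)}{\ell(1-\mu_*)}=\frac{1+\mu_*-\ell-\mu_*/\ell}{1-\mu_*}\le\frac{1-\sqrt{\mu_*}}{1+\sqrt{\mu_*}}.$$
The last step uses $\ell+\mu_*/\ell\ge2\sqrt{\mu_*}$. This proves $\Lambda'(t_0)\ge1/\Gamma_*$.

By convexity, $\lambda/2\ge(s-s')\Lambda'(t_0)$ and $\Lambda'(t_0)\ge\mu_*/\ell\ge\mu_*/s'$. Also $\Lambda(2s')\ge2\Lambda(s')=\lambda$, so $s\le2s'$. These facts give (7). ∎

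**Tool 2.** For $M\in\{n,N\}$, let $\Phi\theta=(\langle\theta,\varphi_i\rangle)_{i\le M}$, $G=\Phi\Phi^*$ and $\boldsymbol y=(y_i)_{i\le M}$. Let $z$ be real with $G+z\succ0$, or let $z\in\mathbb C\setminus(-\infty,0]$. Inner products are extended bilinearly in the complex case. Define
$$A=(G+z)^{-1},\qquad \alpha=A\boldsymbol y,\qquad \hat\theta=\Phi^*\alpha,$$
$$Q=I-\Phi^*A\Phi,\qquad s_i=1/A_{ii},\qquad v_i=\Phi^*Ae_i.$$
A subscript $-i$ means that sample $i$ is omitted. With $A_{-i}$ padded by zeros, block inversion gives $A=A_{-i}+s_iAe_ie_i^\top A$ and $s_iAe_i=e_i-A_{-i}\Phi\varphi_i$, where $s_i$ is the Schur complement. Hence
$$s_i=z+\langle\varphi_i,Q_{-i}\varphi_i\rangle,\qquad s_iv_i=Q_{-i}\varphi_i,\qquad Q_{-i}-Q=s_i\,v_i\otimes v_i,\tag{8}$$
$$s_i\alpha_i=y_i-\langle\hat\theta_{-i},\varphi_i\rangle,\qquad \hat\theta-\hat\theta_{-i}=\alpha_iQ_{-i}\varphi_i.\tag{9}$$

**Lemma A.2.** *Let Assumption 3.1 hold with $\varepsilon\le1$. Fix $t>0$, $z\in[-1,1]$ and $1\le D\le1/\varepsilon$, and let*
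$$\mathcal A=\{G+z\succ0,\ \ G\preceq D(G+z)\}.$$
*On $\mathcal A$, put $\hat s=M/\operatorname{tr}A$. Outside an event of probability at most $Cn^{-2}$, the event $\mathcal A$ implies*
$$\max_i|s_i-\hat s|\le10D\varepsilon,\qquad |\Lambda_M(t)-z-(t-\hat s)(1-u)|\le10D\varepsilon\tag{10}$$
*for some $u$ with $0\le u\le1-z/\hat s\le D$.*

*Proof.* Let $P=M\Sigma(t+M\Sigma)^{-1}$, so that $0\preceq P\preceq I$. The conditions defining $\mathcal A$ pass to principal submatrices. When they hold for $G_{-i}$, the spectrum of $Q_{-i}$ lies in $[1-D,1]$, so $\|Q_{-i}\|\le D$.

Apply Assumption 3.1 to $\varphi_i$ conditionally on the other inputs, and take a union bound. Outside probability $2Mn^{-3}$, the event $\mathcal A$ implies
$$|\langle\varphi_i,Q_{-i}B\varphi_i\rangle-\operatorname{tr}(Q_{-i}B\Sigma)|\le D\varepsilon\quad\text{for all }i\text{ and }B\in\{I,P\}.$$
The Hilbert–Schmidt norm of $\Phi^*\Phi/M-\Sigma$ has mean at most $M^{-1/2}\le\varepsilon$ and bounded differences $2/M$. By McDiarmid's inequality, it is at most $2\varepsilon$ outside probability $e^{-M\varepsilon^2/2}\le Cn^{-2}$.

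Work on $\mathcal A$ outside these exceptional events. We have $0<s_i\le G_{ii}+z\le2$, $\|GA\|\le D$ and $AGA\preceq DA$. By (8),
$$0\le\operatorname{tr}((Q_{-i}-Q)B\Sigma)\le s_i\langle v_i,\Sigma v_i\rangle\le\frac{s_i\|GAe_i\|^2}{M}+2\varepsilon s_i(AGA)_{ii}\le\frac{2D^2}{M}+2D\varepsilon.$$
This is at most $4D\varepsilon$, since $D/M\le1/(\varepsilon n)\le\varepsilon$. Put
$$q=\operatorname{tr}(Q\Sigma),\qquad p=\operatorname{tr}(QP\Sigma),\qquad p_i=\langle\varphi_i,Q_{-i}P\varphi_i\rangle.$$
We have shown that $|s_i-z-q|\le5D\varepsilon$ and $|p_i-p|\le5D\varepsilon$. Since $\hat s$ is the harmonic mean of the $s_i$, also $|\hat s-z-q|\le5D\varepsilon$. This gives the first claim.

Next set
$$u=\frac1M\operatorname{tr}(P\Phi^*A\Phi)=\frac1M\sum_i\frac{p_i}{s_i}.$$
Then $0\le u\le\operatorname{tr}(GA)/M=1-z/\hat s\le D$. The number $\hat su$ is a convex combination of the $p_i$, so $|\hat su-p|\le5D\varepsilon$. Finally, $tP/M=\Sigma-P\Sigma$ gives
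$$tu=\operatorname{tr}\big((\Sigma-P\Sigma)(I-Q)\big)=t-\Lambda_M(t)-q+p.$$
Therefore
$$\Lambda_M(t)-z-(t-\hat s)(1-u)=(\hat s-z-q)+(p-\hat su),$$
which gives the second claim. ∎

**Tool 3.** This tool does not use Assumption 3.1. With $M=N$ and $z=r>0$, define
$$W(r)=\mathbb E\Big[\max_i s_i(r)^2\cdot\frac{\|\alpha(r)\|^2}{N}\Big].$$
Since $s_i(r)\le1+r$ and $\|\alpha(r)\|\le\|\boldsymbol y\|/r$, we always have
$$W(r)\le(1+1/r)^2.\tag{11}$$

**Lemma A.3.** *Suppose that $W(r)\le\overline W$ for all $r\ge\mu/2$. Then $\mathbb E[L(\hat f_T);\mathcal E]\le C\overline W$ for all $T\in(0,\infty]$. Moreover, for $0<\lambda\le\mu/2$,*
$$\mathbb E[L(\hat f_\infty);\mathcal E]^{1/2}\le\Big(1+\frac{2\lambda}\mu\Big)^2W(\lambda)^{1/2}+\frac{16\lambda}\mu\overline W^{1/2}.\tag{12}$$

*Proof.* Let
$$F(z)=\mathbf 1_{\mathcal E}\,\big(y_N-k(x_N)^\top(G_n+z)^{-1}(y_1,\dots,y_n)^\top\big).$$
On $\mathcal E$, the norm of the resolvent is at most the inverse distance from $z$ to $(-\infty,-\mu]$. Thus $F$ is holomorphic off that half-line, with values in the complex $L^2$ space of all $N$ samples. Also $\|F(0)\|^2=\mathbb E[L(\hat f_\infty);\mathcal E]$.

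Let $z=re^{\mathrm i\vartheta}$ with $|\vartheta|<\pi$. For every $g\ge0$,
$$|g+z|\ge(g+r)\cos(\vartheta/2).$$
Hence $\|\alpha(z)\|\le\|\alpha(r)\|/\cos(\vartheta/2)$. Since $Q_{-i}(z)=z(\Phi_{-i}^*\Phi_{-i}+z)^{-1}$, the spectral theorem and (8) also give $|s_i(z)|\le s_i(r)/\cos(\vartheta/2)$. By (9) and exchangeability,
$$\|F(z)\|^2\le\frac1N\sum_i\mathbb E|s_i(z)\alpha_i(z)|^2\le\frac{W(r)}{\cos^4(\vartheta/2)}.\tag{13}$$

To remove the blow-up at $\vartheta=\pm\pi$, we use the classical device of a damping factor. Put $H(z)=(1+2z/\mu)^2F(z)$. On the circle $|z|=\mu/2$ we have $|1+2z/\mu|^2=4\cos^2(\vartheta/2)$. Thus $\|H\|\le4\overline W^{1/2}$ on the circle and, by the maximum principle, in the disk. The Schwarz lemma gives
$$\|H(\lambda)-H(0)\|\le 16(\lambda/\mu)\overline W^{1/2}.$$
Both results apply to $H$ after pairing it with unit vectors. Together with (13) at $z=\lambda$, this proves (12).

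In the sector $|\vartheta|\le3\pi/4$, including $z=0$, we now have $\|F(z)\|\le C\overline W^{1/2}$. Outside the disk this follows from (13). Inside, it follows from the bound on $H$ and from $|1+2z/\mu|\ge\cos(3\pi/8)$. This covers $T=\infty$.

For $T<\infty$, let $\mathcal C$ come in along the ray $\vartheta=-3\pi/4$, follow the arc $|z|=1/T$ across the positive axis, and leave along $\vartheta=3\pi/4$. The residue theorem gives
$$\mathbf 1_{\mathcal E}\big(y_N-\hat f_T(x_N)\big)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{e^{Tz}}zF(z)\,dz.$$
By scaling, $\int_{\mathcal C}|e^{Tz}|\,|dz|/|z|$ is an absolute constant. Minkowski's inequality completes the proof. ∎

### A.2 Proof of Theorem 3.2 (Infinite Width)

Recall that $\varepsilon=\xi^3\mu^2$, $1/n\le\varepsilon^3$ and $\mu\le1$. We take $c$ sufficiently small.

**Step 1: Comparing $\mu_{\min}$ with $\mu_*$.** Let $\nu=\max\{\mu,(1+3\xi)\mu_*\}$, so that $\mu_*<(1-2\xi)\nu$. We claim that
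$$\mathbb P(\mu_{\min}\ge\nu)\le Cn^{-5/3}.\tag{14}$$
We may assume $\nu\le1$. Apply Lemma A.2 with $M=n$, $z=-(1-\xi)\nu$ and $D=1/\xi$, at every positive multiple $t\le1$ of $\varepsilon$. The total exceptional probability is at most $Cn^{-2}/\varepsilon\le Cn^{-5/3}$.

Suppose that $\mu_{\min}\ge\nu$ outside the exceptional events. Then $\mathcal A$ holds and $\hat s\in(0,1]$. Choose a grid point with $|t-\hat s|\le\varepsilon$. Since $|1-u|\le D$, (10) gives $\Lambda_n(t)\le z+11\varepsilon/\xi$. Consequently,
$$-\mu_*\le\Lambda_N(tN/n)=\Lambda_n(t)+t/n\le-(1-\xi)\nu+12\xi^2\mu^2\le-(1-2\xi)\nu.$$
This contradiction proves (14).

On $\mathcal E$ we have $|\hat f_T(x)|^2\le\sum_{i\le n}y_i^2/\mu$. Hence $L(\hat f_T)$ has conditional mean at most $4n/\mu$ given the inputs. Since $\Gamma(\mu_{\min})\ge1$, the event in (14) contributes at most $Cn^{-2/3}/\mu\le C\xi$ to (2) and (3).

If $\nu=\mu$, the theorem follows. Otherwise $\mu_*\ge\mu/2$, and $\mu_{\min}<\nu$ implies $\Gamma(\mu_{\min})\ge\Gamma_*/(1+3\xi)$. As $L_\star\le1$, it remains to prove, when $\mu_*\ge\mu/2$, that
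$$\mathbb E[L(\hat f_\infty);\mathcal E]\le\Gamma_*(L_\star+C\xi),\qquad \mathbb E[L(\hat f_T);\mathcal E]\le C\Gamma_*.\tag{15}$$
From now on, $M=N$.

**Step 2: Positive ridges.** Fix $\lambda\in[\xi\mu,1]$. Apply Lemma A.2 with $z=\lambda$, $D=1$ and $t=s(\lambda)$. Here $\mathcal A$ always holds, $\hat s\ge\lambda$, and $1-u\ge\lambda/\hat s$. Thus (10) places both $t/\hat s$ and $s_i/\hat s$ within $10\varepsilon/\lambda$ of $1$. Since $\varepsilon/\lambda\le\xi^2$,
$$\mathbb P\Big(\max_i\Big|\frac{s_i(\lambda)}{s(\lambda)}-1\Big|>\frac{40\varepsilon}\lambda\Big)\le Cn^{-2}.\tag{16}$$
Define
$$a(\lambda)=\frac{\mathbb E[\boldsymbol y^\top\alpha]}N,\qquad b(\lambda)=\frac{\mathbb E\|\alpha\|^2}N,\qquad U(\lambda)=s(\lambda)^2b(\lambda).$$
The event in (16) is a symmetric function of the inputs. Also $s_i,t\in(0,2]$, and $\|\alpha\|^2/N$ has conditional mean at most $\lambda^{-2}$ given the inputs. Splitting on that event gives
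$$W(\lambda)\le(1+C\xi)U(\lambda)+C\xi,\qquad \mathbb E[(t-s_1)^2\alpha_1^2]\le C\frac{\varepsilon^2}{\lambda^2}\big(1+U(\lambda)\big).\tag{17}$$

**Step 3: Comparison with population ridge regression.** Let
$$J(t)=\min_\theta\Big\{L(\langle\theta,\varphi\rangle)+\frac tN\|\theta\|^2\Big\}.$$
This function is nondecreasing, and $J(t)\le\min\{1,\max(1,t)L_\star\}$. Let $\theta_t$ be the minimizer and put $h_i=y_i-\langle\theta_t,\varphi_i\rangle$. Optimality gives
$$\mathbb E[h_i\varphi_i]=\frac tN\theta_t,\qquad \mathbb E[h_iy_i]=\mathbb Eh_i^2+\frac tN\|\theta_t\|^2=J(t)\le1.$$
Keep $t=s(\lambda)$. By (9) and independence,
$$\mathbb E[h_1s_1\alpha_1]=J(t)-\frac tN\mathbb E\langle\theta_t,\hat\theta_{-1}\rangle.$$
Since $\boldsymbol y^\top\alpha=\sum_ih_i\alpha_i+\langle\theta_t,\hat\theta\rangle$, exchangeability yields
$$t\,a(\lambda)-J(t)=\mathbb E[h_1(t-s_1)\alpha_1]+\frac tN\mathbb E\langle\theta_t,\hat\theta-\hat\theta_{-1}\rangle.$$
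We bound the first term by Cauchy–Schwarz and (17). For the second, (9) gives $\|\hat\theta-\hat\theta_{-1}\|\le|\alpha_1|$, and $\|\theta_t\|^2\le N/t$. Its absolute value is therefore at most
$$\sqrt{\frac{t\,b(\lambda)}N}=\sqrt{\frac{U(\lambda)}{Nt}}\le\frac\varepsilon\lambda\sqrt{U(\lambda)},$$
where we used $t\ge\lambda$ and $1/N\le\varepsilon^2$. Thus, for all $\lambda\in[\xi\mu,1]$,
$$|s(\lambda)a(\lambda)-J(s(\lambda))|\le C\frac\varepsilon\lambda\big(1+\sqrt{U(\lambda)}\big).\tag{18}$$

**Step 4: A finite difference in the ridge.** Fix $\lambda\in[2\xi\mu,1]$, and write $s=s(\lambda)$ and $s'=s(\lambda/2)$. Diagonalizing $G$ shows that
$$\frac\lambda2\,b(\lambda)\le a(\lambda/2)-a(\lambda),\qquad b(\lambda/2)\le4b(\lambda).$$
In particular, $U(\lambda/2)\le4U(\lambda)$. Apply (18) at both ridges, using $J(s')\le J(s)$ and $s\le2s'$. This gives
$$U(\lambda)\le\frac{2s^2}\lambda\Big(\frac1{s'}-\frac1s\Big)J(s)+C\frac{s\varepsilon}{\lambda^2}\big(1+\sqrt{U(\lambda)}\big).$$
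By (7), $s\le2$ and $\varepsilon/\lambda^2\le\xi$, we obtain
$$U(\lambda)\le\frac s{s'}\,\Gamma_*J(s)+C\xi\big(1+U(\lambda)\big).\tag{19}$$
Since $U(\lambda)$ is finite, the term $C\xi U(\lambda)$ can be absorbed on the left.

**Step 5: Removing the ridge.** From (19), $s/s'\le2$ and $J\le1$, we get $U(\lambda)\le C\Gamma_*$ on $[2\xi\mu,1]$. By (17), and by (11) for ridges above $1$, Lemma A.3 applies with $\overline W=C\Gamma_*$. This proves the second inequality of (15).

For the first, take $\lambda=2\xi\mu$. Since $\mu_*\ge\mu/2$, (7) gives $s/s'\le1+2\xi$. Also $J(s)\le(1+2\xi)L_\star$. Hence (19) and (17) give $W(\lambda)\le\Gamma_*(L_\star+C\xi)$. By (12),
$$\mathbb E[L(\hat f_\infty);\mathcal E]^{1/2}\le\sqrt{\Gamma_*}\,\Big((1+4\xi)^2\sqrt{L_\star+C\xi}+C\xi\Big).$$
Squaring and using $L_\star\le1$ proves (15). ∎

### A.3 Proof of Proposition 3.3 (Arbitrary Inputs)

Lemma A.3 and (11) give the bound $C/\mu^2$.

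For the other bound we use the matrix Rademacher inequality (Tropp, 2012, Theorem 4.1). For fixed symmetric $d\times d$ matrices $Z_i$ with $\|\sum_iZ_i^2\|\le v$ and independent uniform signs $\epsilon_i$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i\epsilon_iZ_i\Big)\ge t\Big)\le d\,e^{-t^2/(2v)}.$$

Draw independent copies $\varphi_1',\dots,\varphi_n'$. Put
$$S=\sum_{i\le n}\varphi_i\otimes\varphi_i,\qquad S'=\sum_{i\le n}\varphi_i'\otimes\varphi_i',\qquad R=(S+S'+\beta)^{-1/2},$$
where $\beta=32\log(2n)$. The operators $Z_i=R(\varphi_i'\otimes\varphi_i'-\varphi_i\otimes\varphi_i)R$ act on a common space of dimension at most $2n$, and
$$\sum_iZ_i^2\preceq\frac2\beta R(S+S')R\preceq\frac2\beta I.$$
Swapping $\varphi_i$ with $\varphi_i'$ preserves both $R$ and the joint law, and it changes the sign of $Z_i$. Taking $t=1/2$, we find that $S'\preceq3S+\beta$ outside an event of the inputs with probability at most $1/(2n)$.

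On $\mathcal E$ we can write $\hat f_T=\langle\theta,\varphi\rangle$, where $\langle\theta,S\theta\rangle\le\sum_{i\le n}y_i^2$ and $\|\theta\|^2\le\sum_{i\le n}y_i^2/\mu$. Using $S'\preceq nI$ on the exceptional event,
$$\mathbb E\big[\|\hat f_T\|_{L^2}^2;\mathcal E\big]=\frac1n\mathbb E[\langle\theta,S'\theta\rangle;\mathcal E]\le3+\frac\beta\mu+\frac1{2\mu}.$$
The inequality $L(f)\le2+2\|f\|_{L^2}^2$ completes the proof. ∎

### A.4 Proof of Theorem 3.5 (From Infinite to Finite Width)

Work on $\mathcal E$, and write $G=G_n$ and $\boldsymbol y=(y_i)_{i\le n}$. The residual $r(t)=(y_i-f_m(x_i,t))_{i\le n}$ satisfies $\dot r=-G_n^{(t)}r$. Since $G_n^{(t)}\succeq\mu/2$, we have $\int_0^T\|r(t)\|\,dt\le2\|\boldsymbol y\|/\mu$. Duhamel's principle gives
$$r(t)=e^{-tG}\boldsymbol y-\int_0^te^{-(t-u)G}(G_n^{(u)}-G)r(u)\,du.$$
Combining this with $f_m(x,T)=\int_0^Tk^{(t)}(x)^\top r(t)\,dt$ yields
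$$\begin{aligned}f_m(x,T)-\hat f_T(x)={}&\int_0^T(k^{(u)}(x)-k(x))^\top r(u)\,du\\&-k(x)^\top G^{-1}\int_0^T(I-e^{-(T-u)G})(G_n^{(u)}-G)r(u)\,du.\end{aligned}$$
Now $\|G^{-1}k(x)\|=\|G^{-1}\Phi\varphi(x)\|\le\sqrt{\kappa/\mu}$. Therefore
$$\|f_m(\cdot,T)-\hat f_T\|_{L^2}\le\frac{4\sqrt\kappa\,\Delta}{\mu^{3/2}}\|\boldsymbol y\|,\qquad \|\hat f_T-\hat f_\infty\|_{L^2}\le\sqrt{\kappa/\mu}\;e^{-\mu T}\|\boldsymbol y\|.$$
We have $\mathbb E\|\boldsymbol y\|^2\le nY^2$, and $1\le\Gamma(\mu_{\min})\le\sqrt{\kappa/\mu}$ on $\mathcal E$. The triangle inequality now gives (4) from (3), and (5) from (2). The last assertion follows in the same way from Proposition 3.3. ∎

### A.5 Proof of Theorem 3.6 (Optimality)

**Part (a).** Let $\zeta=1-\mu_0$ and $d=\lceil\zeta n\rceil$. Take uniform inputs on the unit sphere of $\mathbb R^d$ and
$$K(x,x')=\zeta\langle x,x'\rangle+\mu_0\langle x,x'\rangle^3.$$
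This equals $\langle x,x'\rangle\,\mathbb E[\psi'(w^\top x)\psi'(w^\top x')]$ for $w\sim\mathcal N(0,I_d)$ and
$$\psi(u)=\sqrt\zeta\,u+\sqrt{\mu_0/2}\,(u^3/3-u).$$
It is thus the NTK of a two-layer network whose first layer is trained. Its features satisfy $\|\varphi(x)-\varphi(x')\|^2\le6\|x-x'\|$, so Proposition B.1 gives $\varepsilon\to0$.

Let $X$ be the $n\times d$ input matrix. For $i\ne j$ we have $\mathbb E\langle x_i,x_j\rangle^6\le15/d^3$. Hence $G_0=\zeta XX^\top+\mu_0I$ satisfies
$$\mathbb E\|G_n-G_0\|_F^2\le15n^2/d^3\to0.$$
Since $d<n$ for large $n$, it follows that $\mu_{\min}\to\mu_0$ in probability.

For $v\in\mathbb R^n$, the $L^2$ projection of $v^\top k(x)$ onto linear functions is $(\zeta+3\mu_0/(d+2))\langle X^\top v,x\rangle$. Hence $\mathbb E_x[k(x)k(x)^\top]\succeq\zeta^2XX^\top/d$. On $\mathcal E$, this gives
$$\frac{\mathbb E[L(\hat f_\infty)\mid X]}{\sigma^2}\ge1+\frac{\zeta^2}d\operatorname{tr}(G_n^{-2}XX^\top)=1+\frac\zeta d\sum_{j=1}^d\frac{g_j}{(g_j+\mu_0)^2}+o_{\mathbb P}(1),$$
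where the $g_j$ are the eigenvalues of $\zeta X^\top X$.

By the Marchenko–Pastur theorem, their empirical distribution converges in probability to the law $\pi_\zeta$ determined by
$$\zeta\int\frac{\lambda}{g+\lambda}\,d\pi_\zeta(g)=\frac{\sqrt{(1-\zeta+\lambda)^2+4\zeta\lambda}-(1-\zeta+\lambda)}2,\qquad\lambda>0.$$
Differentiating at $\lambda=\mu_0=1-\zeta$ gives
$$1+\zeta\int\frac g{(g+\mu_0)^2}\,d\pi_\zeta(g)=1+\frac12\Big(\frac1{\sqrt{\mu_0}}-1\Big)=\Gamma(\mu_0).$$
Fatou's lemma shows that the lower limit in (a) is at least $\sigma^2$. Theorem 3.2 gives the matching upper limit.

**Part (b).** Let $x=(j,b,l)$ be uniform on $\{1,\dots,n\}\times\{\sqrt{\mu_0},1\}\times\{1,\dots,n^3\}$, and set
$$\varphi(x)=(b\,e_j,\ \sqrt{\mu_0}\,e_l).$$
With probability tending to one, the training and test points have distinct values of $l$, and two training points share a value of $j$. In that case $\mu_{\min}=\mu_0$.

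Consider the further event that the test point has $b=1$, exactly one training point $i$ shares its value of $j$, and that point has $b=\sqrt{\mu_0}$. Its probability tends to $1/(4e)$. On this event the prediction is $y_i/(2\sqrt{\mu_0})$, with conditional second moment $\sigma^2/(4\mu_0)$. Since $L(f)=\sigma^2+\|f\|_{L^2}^2$, the claim follows. ∎

## B Verification of the Assumptions

Call an input distribution on $\mathbb R^d$ *$c_0$-isoperimetric* if
$$\mathbb P(\operatorname{dist}(x,S)\ge r)\le2e^{-c_0dr^2}\quad\text{whenever }\mathbb P(x\in S)\ge\tfrac12\text{ and }r>0.$$
By Lévy's inequality, the uniform distribution on the unit sphere has this property with an absolute $c_0$. Lipschitz images inherit it with an adjusted constant, so rotation invariance is not needed.

**Proposition B.1.** *Suppose that the inputs are $c_0$-isoperimetric and that*
$$\|\varphi(x)-\varphi(x')\|^2\le\kappa\,(L_0\|x-x'\|+\eta)\quad\text{for all }x,x'.\tag{20}$$
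*Put $r_n=\sqrt{\log(4n^3)/(c_0d)}$. Then Assumption 3.1 holds with $\varepsilon=4\sqrt{L_0r_n+\eta}+2n^{-1/3}$.*

*Proof.* Let $\|B\|=1$, $g(x)=\langle\varphi(x),B\varphi(x)\rangle/\kappa$ and $\omega=\sqrt{L_0r_n+\eta}$. Then $|g|\le1$, and $|g(x)-g(x')|\le2\omega$ whenever $\|x-x'\|\le r_n$. Let $g_0$ be a median of $g$. Isoperimetry applied to $\{g\le g_0\}$ and $\{g\ge g_0\}$ gives $\mathbb P(|g-g_0|>2\omega)\le n^{-3}$. Hence $|\mathbb Eg-g_0|\le2\omega+2n^{-3}$. Since $\mathbb Eg=\operatorname{tr}(B\Sigma)/\kappa$, the claim follows. ∎

In the examples below, inputs have unit norm and $\vartheta_0\le\frac\pi2\|x-x'\|$ is the angle between $x$ and $x'$.

**Infinite-width ReLU networks.** With $\ell$ hidden layers and no biases, the standard NTK recursion gives
$$K(x,x')=\sum_{j=0}^{\ell}\cos\vartheta_j\prod_{i=j}^{\ell-1}\Big(1-\frac{\vartheta_i}\pi\Big),\qquad \cos\vartheta_{j+1}=\frac{\sin\vartheta_j+(\pi-\vartheta_j)\cos\vartheta_j}\pi.$$
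Since $\sin\vartheta\ge\vartheta\cos\vartheta$ on $[0,\pi]$, the angles are nonincreasing. Each summand is therefore within $(1+\ell/\pi)\vartheta_0$ of $1$. Thus (20) holds with $\kappa=\ell+1$, $L_0=C\ell$ and $\eta=0$.

**Finite-width ReLU networks.** Consider $m^{-1/2}\sum_{j\le m}a_j\psi(w_j^\top x)$ minus its initial value. The signs $a_j=\pm1$ are fixed, and the trained weights $w_j$ start as independent standard Gaussians. For ReLU, we may take $\kappa=1$, and
$$\|\varphi(x)-\varphi(x')\|^2\le\|x-x'\|^2+\frac1m\#\big\{j:\mathbf 1_{w_j^\top x>0}\ne\mathbf 1_{w_j^\top x'>0}\big\}.$$
Symmetric differences of two half-spaces have VC dimension $O(d)$. By the uniform law of large numbers for VC classes, with probability at least $1-e^{-d}$ the last term is at most $\vartheta_0/\pi+C\sqrt{d/m}$ for all $x,x'$. Thus (20) holds with $L_0=3$ and $\eta=C\sqrt{d/m}$.

**Finite-width smooth networks.** Take the same architecture with $|\psi'|,|\psi''|\le1$ and $m\ge d$, and suppose that $|y|\le Y$. Here we verify both assumptions, with $\kappa=1$.

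With probability at least $1-e^{-m/2}$, the initial weight matrix has operator norm at most $3\sqrt m$. Then $\varphi$ is $4$-Lipschitz, so (20) holds with $L_0=32$ and $\eta=0$.

For the drift we use the usual lazy-training argument (Du et al., 2019). Each tangent feature moves by at most $\|\theta(t)-\theta_0\|/\sqrt m$. Hence both drift norms in Assumption 3.4 are at most $2n\|\theta(t)-\theta_0\|/\sqrt m$. As long as $G_n^{(t)}\succeq\mu/2$ and $r\ne0$,
$$-\frac d{dt}\|r\|=\frac{r^\top G_n^{(t)}r}{\|r\|}\ge\sqrt{\mu/2}\;\|\dot\theta\|,$$
so $\|\theta(t)-\theta_0\|\le Y\sqrt{2n/\mu}$. If $m\ge36Y^2n^3/\mu^3$, the resulting drift is strictly below $\mu/2$, and by continuity the estimate persists for all time on $\mathcal E$. Assumption 3.4 then holds with $\Delta=3Yn^{3/2}/\sqrt{\mu m}$. For these networks, the correction $2\rho^2$ in (4) is $O(1/m)$ at fixed $n$ and $\mu$.
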